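# LINEAR STOCHASTIC APPROXIMATION FOR THE PARAMETERS OF AN AUTOREGRESSIVE PROCESS WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

The linear stochastic approximation (least mean squares) algorithm, with gains proportional to $n^{-r}$, is applied to a stationary autoregression whose innovations have a symmetric density with power tails of index $\alpha<2$. Its behavior is governed by a Lyapunov exponent $\lambda$ which does not depend on the gains. For almost every parameter with $\lambda\ne0$, the estimates are consistent if and only if $\lambda<0$ and $r\le2/\alpha$, and strongly consistent if and only if $\lambda<0$ and $r=2/\alpha$. For order one, $\lambda<0$ exactly when $\alpha>1$. For every higher order and every $\alpha<2$, there is an open set of parameters at which the estimates tend to infinity whenever $r\le 2/\alpha$. For order one and Cauchy innovations, the truncated algorithm with harmonic gains has error $n^{-V/2}$, where $V$ is asymptotically uniform on $(0,1)$.

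*AMS subject classification.* Primary 62L20, 62M10; secondary 60B20, 60G52.

*Key words and phrases.* Stochastic approximation, infinite variance, random matrix products.

## 1. Introduction

Consider the autoregression

$$X_{n+1}=\langle\theta,x_n\rangle+U_{n+1},\qquad x_n=(X_n,\dots,X_{n-q+1})^\top,\tag{1.1}$$

with i.i.d. innovations having power tails of index $\alpha<2$. Heavy tails help non-recursive estimators. Least squares has error of order $(\log n/n)^{1/\alpha}$ (Davis and Resnick, 1986), and suitable $M$-estimates have error of order $n^{-1/\alpha}$ (Davis, Knight and Liu, 1992).

Campbell (1982) studied the recursions $T_{n+1}=T_n+a_n\gamma(x_n)\psi(X_{n+1}-\langle T_n,x_n\rangle)$. She proved almost sure convergence for bounded $\psi$, under mixing conditions and moment conditions involving $\gamma$. She also simulated a truncated version of the linear algorithm

$$T_{n+1}=T_n+a_nx_n(X_{n+1}-\langle T_n,x_n\rangle),\tag{1.2}$$

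which is stochastic gradient descent for the least squares criterion. With Cauchy innovations, its efficiency relative to least squares was $.09$ at sample size 125 and $.04$ at sample size 500. This leaves a basic question. Is bounded influence needed only for efficiency, as in the non-recursive problem, or is it needed for convergence itself?

The usual theory compares a recursion with its average. Here $E|x_n|^2=\infty$, and the increment in (1.2) has no average. Kouritzin and Sadeghi (2015) allow heavy tails and dependence in (1.2), but require the sample means of $x_nx_n^\top$ to converge. The infinite-variance theories of Wang et al. (2021), Blanchet, Mijatović and Yang (2024) and Glowacki, Kulik and Soulier (2026) likewise retain a mean gradient.

For constant gains and independent data, Gürbüzbalaban, Şimşekli and Zhu (2021) and Damek and Mentemeier (2024) analyze the algorithm through random matrix products, and we adopt that viewpoint. Li and Wu (2026) show that an extreme regressor which persists over several updates can destroy the stationary moments of the constant-gain algorithm. The same mechanism underlies Theorem 1(c) below.

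We replace the missing average by a product of random matrices indexed by a Poisson process. Each factor records the effect of one large innovation and of the run of large regressors which follows it. The resulting convergence conditions are far from the classical ones. For almost every $\theta$, every power gain with $\sum a_n=\infty$ gives an almost surely unbounded sequence. When the product contracts, the summable gain $an^{-2/\alpha}$ gives strong consistency, and for large $a$ it attains the least squares rate.

Section 2 states the results. Sections 3 and 4 contain the dependence estimates and lemmas, and Section 5 proves the main theorem. Section 6 studies the sign of the exponent, and Section 7 treats truncation.

## 2. Statement of results

Let $A$ be the companion matrix of (1.1), let $v_0=(1,0,\dots,0)^\top$, and put $v_j=A^jv_0$. Thus $x_n=Ax_{n-1}+U_nv_0$. Write $\mathcal F_n=\sigma(U_k:k\le n)$. Vectors carry the Euclidean norm and matrices the operator norm.

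CONDITIONS.

**A1.** The innovations have a symmetric density $f$ of bounded variation, and $f(u)\sim\frac\alpha2|u|^{-\alpha-1}$ as $|u|\to\infty$, where $0<\alpha<2$.

**A2.** The eigenvalues of $A$ lie in the open unit disc, $x_n=\sum_{j\ge0}v_jU_{n-j}$, and $T_0$ is $\mathcal F_0$-measurable.

**A3.** $a_n=a(n+1)^{-r}$, with $a,r>0$.

Rescaling the data only changes $a$. Hence A1 covers the symmetric stable and Student laws of infinite variance and tail index below 2, at any scale.

Put $s=\alpha/2$ and $\nu(dy)=sy^{-s-1}dy$ on $(0,\infty)$, and define

$$M(y)=\cdots(I-yv_2v_2^\top)(I-yv_1v_1^\top)(I-yv_0v_0^\top).$$

Let $(t_i,y_i)$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $dt\,\nu(dy)$. Let $G(t,u)$ be the product of the $M(y_i)$ over $u<t_i\le t$, with later factors on the left. It converges because these $y_i$ are summable. Write $G(t)=G(t,0)$.

Both $\log\|M(y)\|$ and $\log\|M(y)^{-1}\|$ are at most

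$$\Lambda(y)=\sum_j\big|\log|1-y|v_j|^2|\big|,\qquad\text{and}\qquad\int\Lambda\,d\nu=C_\alpha\sum_j|v_j|^\alpha<\infty.\tag{2.1}$$

Therefore the Lyapunov exponent

$$\lambda=\lambda(\alpha,\theta)=\lim_{t\to\infty}t^{-1}E\log\|G(t)\|$$

is finite. Two further conditions are used only where stated.

**A4.** No proper nonzero subspace is invariant under every $M(y)$.

**A5.** $\langle v_j,v_{j+1}\rangle\ne0$ for every $j\ge0$.

Both hold for Lebesgue-almost every stationary $\theta$ (Proposition 6.1). For $q=1$ they hold whenever $\theta\neq0$.

For $r\le2/\alpha$ put

$$\tau_n=\sum_{k<n}a_k^s,\qquad b_n=a_n^{1/2}(\log n)^{1/\alpha},\qquad\kappa=\begin{cases}0,&r<2/\alpha,\\1/(\alpha a^s),&r=2/\alpha.\end{cases}$$

Let $S$ be a two-sided Lévy process, independent of $G$, such that for $t>0$

$$Ee^{i\langle\xi,S_t\rangle}=\exp\Big(-trsc_\alpha\sum_j|\langle\xi,v_j\rangle|^\alpha\Big),\qquad c_\alpha=\alpha\int_0^\infty\frac{1-\cos u}{u^{\alpha+1}}\,du.$$

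**THEOREM 1.** *Assume A1–A3, and let $T_n$ follow (1.2).*

*(a) If $r\le2/\alpha$ and $\lambda+\kappa<0$, then*

$$\frac{T_n-\theta}{b_n}\Rightarrow\int_{-\infty}^0e^{-\kappa t}G(0,t)\,dS_t,$$

*and the limit has a density.*

*(b) If $r=2/\alpha$ and $\lambda<0$, then $T_n\to\theta$ a.s. More precisely,*

$$\limsup\frac{\log|T_n-\theta|}{\log n}\le\max(a^s\lambda,-1/\alpha)\quad a.s.$$

*(c) If $r<2/\alpha$ and A5 holds, then $\limsup|T_n|=\infty$ a.s.*

*(d) If $r\le2/\alpha$, $\lambda>0$ and A4 holds, then $\tau_n^{-1}\log|T_n|\to\lambda$ a.s.*

*(e) If $r>2/\alpha$, then $T_n$ does not converge to $\theta$ in probability.*

**COROLLARY.** *Assume A1–A5 and $\lambda\ne0$. Then $T_n\to\theta$ in probability if and only if $\lambda<0$ and $r\le2/\alpha$. The convergence is almost sure if and only if $\lambda<0$ and $r=2/\alpha$.*

**THEOREM 2.** *Assume A1–A3.*

*(a) If $q=1$, then $\lambda=\pi\cot(\pi\alpha/2)/(1-|\theta|^\alpha)$.*

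*(b) If $\alpha<1$, then $\lambda>0$ for every $\theta$. If $\alpha=1$ and $q\ge2$, then $\lambda>0$ for almost every $\theta$.*

*(c) For fixed $\theta$, $\lambda\to-\infty$ as $\alpha\uparrow2$.*

*(d) For fixed $\alpha<2$ and $q\ge2$, $\lambda>0$ on an open set which contains $(\rho,0,\dots,0)$ for all $\rho<1$ sufficiently near 1.*

*When $\alpha<1$, and on the open set in (d), $|T_n|\to\infty$ a.s. for every $r\le2/\alpha$, whether or not A4 holds.*

Thus, for $1<\alpha<2$, fitting one superfluous lag to a sufficiently persistent first-order process turns a consistent algorithm into an explosive one.

Campbell's experiment, with $q=1$ and $\alpha=1$, lies exactly on the boundary $\lambda=0$. We do not classify this boundary in general, but her case can be solved.

**THEOREM 3.** *Assume A2 and A3, with $q=1$, centered Cauchy innovations and $r<2$. Project each iterate of (1.2) onto $[-1,1]$. Then $\log|T_n-\theta|/\log n$ converges in law to the uniform distribution on $(-r/2,0)$.*

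This estimator is consistent, but its error is not $O_P(n^{-\epsilon})$ for any $\epsilon>0$.

## 3. Strong regularity

Below, $C$ and $c$ are positive constants which may depend on the model, the gains and a block length $L$. Choose $\omega<1$ with $\|A^j\|\le C\omega^j$. If $|x_k|>z$, then $|v_j||U_{k-j}|>cz(j+1)^{-2}$ for some $j$. Hence

$$P(|x_k|>z)\le Cz^{-\alpha}.\tag{3.1}$$

Let $\beta(\ell)$ be the strong regularity ($\beta$-mixing) coefficient of the Markov chain $x_k$. The following two facts are standard.

**PROPOSITION 3.1.** $\beta(\ell)\le Ce^{-c\ell}$.

PROOF. The vectors $v_0,\dots,v_{q-1}$ form a basis, and $\int|f(u+h)-f(u)|\,du\le C|h|$. For $\ell\ge q$, the laws of $x_\ell$ given $x_0=x$ and given $x_0=x'$ are therefore within total variation distance $\min(1,C\omega^\ell|x-x'|)$. Bound this by its $p$th power, with $p<\min(1,\alpha)$, and integrate using (3.1). ∎

Assume $r\le2/\alpha$ until further notice. Call $[m,n)$ a *block of length* $\tau_n-\tau_m$. For blocks of bounded length,

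$$a_m/a_n\le C,\qquad n-m\le Ca_m^{-s}.\tag{3.2}$$

Fix $L>0$ and let $n_j=\min\{n:\tau_n\ge jL\}$, for $j\ge j_0$ with $j_0$ large. The lengths of the blocks $[n_j,n_{j+1})$ tend to $L$.

**PROPOSITION 3.2.** *Let $Y_j$ be a function of $(x_k:n_j\le k\le n_{j+1})$, with $\sup EY_j^4<\infty$. For every $\epsilon>0$, uniformly in $J$,*

$$P\Big(\Big|\sum_{j\in I}(Y_j-EY_j)\Big|>\epsilon|I|\text{ for some interval $I$ with endpoint $J$ and }|I|\ge K\Big)\to0$$

*as $K\to\infty$. In particular, $Y_j-EY_j$ obeys the strong law of large numbers.*

PROOF. Davydov's (1968) inequality bounds the covariance of variables separated by a gap $\ell$ by $C\beta(\ell)^{1/2}$ times the product of their $L^4$ norms. So the sum over any interval $I$ has variance at most $C|I|$. By dyadic decomposition, the largest of the first $2^l$ centered partial sums, taken in either direction from $J$, has second moment at most $Cl^22^l$. Apply Chebyshev's inequality and sum over $2^l\ge K$. ∎

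## 4. Lemmas

Put $e_n=T_n-\theta$, $B_k=a_kx_kx_k^\top$ and $\eta_k=a_kx_kU_{k+1}$. Then

$$e_n=\Phi(n,m)e_m+R(n,m),\tag{4.1}$$

where

$$\Phi(n,m)=(I-B_{n-1})\cdots(I-B_m),\qquad R(n,m)=\sum_{k=m}^{n-1}\Phi(n,k+1)\eta_k.$$

With $W_k=\sum_{m\le l<k}\eta_l$, summation by parts gives

$$R(n,m)=W_n-\sum_{k=m}^{n-1}\Phi(n,k+1)B_kW_k.\tag{4.2}$$

Write $\log^-u=\max(-\log u,0)$. For the block $[m,n)$ define

$$H=\sum_k\log(1+\|B_k\|),\qquad D=\sum_k\log^-\big|1-\|B_k\|\big|,\qquad W^*=\max_{m\le k\le n}|W_k|,$$

and $V=H+D+\log(1+W^*/b_m)$. A product over any subinterval has norm at most $e^H$, and its inverse has norm at most $e^D$. Telescoping gives $\sum_k\|\Phi(n,k+1)\|\|B_k\|\le e^H-1$. The same holds with any $k\le n$ in place of $n$, so (4.2) yields

$$\max_{m\le k\le n}|R(k,m)|\le e^HW^*\le e^Vb_m.\tag{4.3}$$

**LEMMA 4.1.** *Every moment of $V$ is bounded uniformly over blocks of bounded length with $m$ large.*

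PROOF. We have $|x_k|^2\le C\sum_j\omega^jU_{k-j}^2$. Hence $H\le\sum_jH_j$, where $H_j=\sum_k\log(1+Ca_m\omega^jU_{k-j}^2)$. The terms of $H_j$ are independent. For each integer $p\ge1$, their $p$th moments are at most $C_p(a_m\omega^j)^s$. Expanding the power and using (3.2) gives $EH_j^p\le C_p\omega^{js}$. Minkowski's inequality now bounds $EH^p$.

Next,

$$P\big(\big|1-\|B_k\|\big|\le u\big)\le Ca_k^s\sqrt u,\qquad u\le\tfrac12.\tag{4.4}$$

Indeed, on this event some $z_j=a_k^{1/2}|v_j|U_{k-j}$ has $|z_j|\ge c(j+1)^{-2}$. On that range the density of $z_j$ is at most $Ca_k^s|v_j|^\alpha(j+1)^{2\alpha+2}$. Given the other innovations, $\|B_k\|$ is a monic quadratic in $z_j$, so the event confines $z_j$ to a set of measure at most $4\sqrt u$. Summing over $j$ proves (4.4).

By (3.2) and (4.4), the largest term $D^*$ of $D$ has uniformly exponential tails. Terms with $\|B_k\|\le\frac12$ contribute at most $CH$ to $D$, and there are at most $CH$ other terms. Thus $D\le CH(1+D^*)$ has bounded moments.

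Finally, (3.1) gives, for $\zeta\ge2$,

$$P(|x_kU_{k+1}|>\zeta)\le C\zeta^{-\alpha}\log\zeta,\qquad E\big(|x_kU_{k+1}|^2;\,|x_kU_{k+1}|\le\zeta\big)\le C\zeta^{2-\alpha}\log\zeta.$$

By symmetry, the truncated variables are martingale differences. Take $\zeta=zb_m/a_m$ and apply Doob's inequality to obtain

$$P(W^*>zb_m)\le Cz^{-\alpha}(1+\log z),\qquad z\ge1.\tag{4.5}$$

This bounds the last term of $V$. ∎

The proof of (4.5) is unchanged if the $a_k$ are replaced by deterministic weights bounded by $a_m$, or $x_k$ by $x_{k-J}$ with $J\ge0$.

**LEMMA 4.2.** *If $m\to\infty$ and $\tau_n-\tau_m\to L$, then*

$$\big(\Phi(n,m),\,R(n,m)/b_n\big)\Rightarrow\Big(G(0,-L),\ \int_{-L}^0e^{-\kappa t}G(0,t)\,dS_t\Big).$$

*The left side differs by $o_P(1)$ from a variable independent of $\mathcal F_m$.*

PROOF. *The additive noise.* Theorem 3.3 of Davis and Resnick (1986), specialized to A1, states that

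$$(N\log N)^{-1/\alpha}\sum_{k=1}^NU_{k-j}U_{k+1},\qquad0\le j<J,$$

converge jointly to independent variables with characteristic function $\exp(-c_\alpha|\xi|^\alpha)$.

Write $x_k=\sum_{j<J}v_jU_{k-j}+A^Jx_{k-J}$. By (4.5), the last term contributes $O_P(\omega^Jb_n)$ to $W$. Consequently, a sum of $\delta a_k^{-s}$ consecutive terms $a_kx_lU_{l+1}$, divided by $b_k$, converges to $S_\delta$. Sums over disjoint stretches are asymptotically independent.

Freezing the gain on subblocks of length $\delta$ costs $O_P(\delta b_n)$, again by (4.5). Also $b_k/b_n\to e^{-\kappa t}$ when $\tau_k-\tau_n\to t$. Letting $\delta\to0$ gives, jointly at finitely many such indices,

$$W_k/b_n\Rightarrow\widehat W_t:=\int_{-L}^te^{-\kappa u}\,dS_u.\tag{4.6}$$

*A perturbation bound.* Suppose that $B_k,W_k$ are replaced by $B_k',W_k'$ in $\Phi$ and (4.2). Put $Q=\sum(\|B_k\|+\|B_k'\|)$ and $\Delta=\sum\|B_k-B_k'\|$. By telescoping, every product changes by at most $e^Q\Delta$. Hence $R$ changes by at most

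$$C(Q)\big(\Delta W^*+\max_k|W_k-W'_k|\big),\tag{4.7}$$

with $C(Q)$ increasing in $Q$. If $B_k'=a_k\hat x_k\hat x_k^\top$, the Cauchy–Schwarz inequality gives

$$\Delta^2\le2Q\sum_ka_k|x_k-\hat x_k|^2.\tag{4.8}$$

Also $\sum\|B_k\|\le e^H$ is tight. Replacing $x_k$ throughout by $x_k-A^{k-m}x_m$ now proves the last assertion of the lemma.

*The large innovations.* Fix $\epsilon>0$, and call $i\in(m,n]$ *large* if $a_iU_i^2>\epsilon$. Let $\hat x_k$ be the sum of $U_iv_{k-i}$ over large $i$ with $0\le k-i<J$. Young's convolution inequality gives

$$\sum_ka_k|x_k-\hat x_k|^2\le Ca_m|x_m|^2+C\sum_{i\text{ not large}}a_iU_i^2+C\omega^{2J}\sum_ia_iU_i^2.$$

The middle term has mean at most $C\epsilon^{1-s}$, and the last sum is tight. So $\Delta\to0$ in probability as $m\to\infty$, then $J\to\infty$, then $\epsilon\to0$.

Put $U'_i=U_i$ if $i$ is not large. Otherwise draw $U'_i$ independently from the law of $U_i$ conditioned on not being large. The sequence $U'$ is independent of the large indices and their values. Build $W'$ from $U'$ with zero state at time $m$.

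Expand $W-W'$ into products of two innovations. Every surviving product has an index which is large or is at most $m$. For $p<\min(1,\alpha)$, subadditivity gives

$$E\max_k|W_k-W_k'|^p\le Ca_m^p\Big(1+\sum_iE(|U_i|^p;\ i\text{ large})\Big)\le C_\epsilon a_m^{p/2}.$$

Thus $\max|W-W'|=o_P(b_n)$, and $W'$ also satisfies (4.6).

The points $(\tau_i-\tau_n,a_iU_i^2)$, for large $i$, converge in law to the Poisson process restricted to $[-L,0]\times(\epsilon,\infty)$. They are independent of $W'$. With probability tending to one, the runs $[i,i+J)$ are disjoint and lie in the block. Along each run, $a_k/a_i\to1$ and $W'$ changes by $o_P(b_n)$.

Now $\Phi(n,k+1)B_k=\Phi(n,k+1)-\Phi(n,k)$, so (4.2) telescopes over each run. Let $G^\epsilon$ be the product over the points with $y_i>\epsilon$. As $m$ and then $J$ tend to infinity, the modified product converges to $G^\epsilon(0,-L)$. Jointly, the modified $R/b_n$ converges to

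$$\widehat W_0-\sum_i\{G^\epsilon(0,t_i)-G^\epsilon(0,t_i-)\}\widehat W_{t_i}=\int_{-L}^0G^\epsilon(0,t)\,d\widehat W_t.$$

As $\epsilon\to0$, $G^\epsilon(0,\cdot)\to G(0,\cdot)$ uniformly on $[-L,0]$. Conditioning on $G$ shows that the integrals converge in probability. Together with (4.7), this proves the lemma. ∎

**LEMMA 4.3.** *For any $r>0$ and all large $k$, the conditional law of $e_k$ given $(x_l:l\ge k)$ has a density.*

PROOF. By the Markov property, it suffices that $(T_k,x_k)$ have a joint density. Given $\mathcal F_0$, this pair is a polynomial in $X_1,\dots,X_k$, which have a joint density. It is therefore enough to find one data sequence at which the Jacobian has rank $2q$.

Use groups of observations, each preceded and followed by at least $q$ zeros. A single observation $X_m=z$ multiplies the $l$th coordinate of $T$ by $1-a_{m+l-1}z^2$. So $q$ such observations can bring $T$ to zero.

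Follow them with $q$ groups, the $i$th having $X_{m_i}=\delta$, $X_{m_i+i}=z_i$ and zeros between. Take $\delta>0$ small. At $z_1=\dots=z_q=0$, the derivative $\partial T_k/\partial z_i$ is a nonzero multiple of the $i$th coordinate vector. The final $q$ observations are the coordinates of $x_k$, and are separate from the $z_i$. They supply the remaining rank. ∎

## 5. Convergence and divergence

We prove Theorem 1. Write $\Phi_j$ and $V_j$ for the quantities attached to $[n_j,n_{j+1})$, and put $Y_j=\log\|\Phi_j\|$. Then $|Y_j|\le V_j$. By Lemmas 4.1 and 4.2,

$$EY_j\to\lambda_L:=E\log\|G(L)\|,\qquad V_j=o(j)\ \text{ a.s.}$$

Also $\log(b_{n_j}/b_{n_{j+1}})\to\kappa L$. From (4.1) and (4.3),

$$|e_{n_J}|\le|e_{n_{j_0}}|\exp\Big(\sum_{j_0\le i<J}Y_i\Big)+\sum_{j_0\le j<J}b_{n_j}\exp\Big(V_j+\sum_{j<i<J}Y_i\Big),\tag{5.1}$$

and, for $n_j\le n\le n_{j+1}$,

$$e^{-V_j}|e_{n_j}|-e^{V_j}b_{n_j}\le|e_n|\le e^{V_j}(|e_{n_j}|+b_{n_j}).\tag{5.2}$$

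PROOF OF (a). Choose $L$, $j_0$ and $\delta>0$ so that $Y_i'=Y_i+\log(b_{n_i}/b_{n_{i+1}})$ has mean at most $-3\delta$ for $i\ge j_0$. By Proposition 3.2 and Lemma 4.1, the inequalities

$$\sum_{J-k\le i<J}Y'_i\le-2\delta k,\qquad V_{J-k}\le\delta k\qquad(K\le k\le J-j_0)$$

hold simultaneously with probability tending to one as $K\to\infty$, uniformly in $J$. After division by $b_{n_J}$, all but the last $K$ terms of (5.1) are then bounded by a geometric series. The last $K$ terms are tight. With (5.2), this shows that $e_n/b_n$ is tight.

Now take any $L$, and choose $m$ with $\tau_n-\tau_m\to L$. We have

$$\frac{e_n}{b_n}=\frac{b_m}{b_n}\Phi(n,m)\frac{e_m}{b_m}+\frac{R(n,m)}{b_n}.$$

The matrix multiplying $e_m/b_m$ converges in law to $e^{\kappa L}G(0,-L)$. By the subadditive ergodic theorem and (2.1), this tends to zero exponentially fast, almost surely, as $L\to\infty$. The integral in the theorem therefore converges, and Lemma 4.2 identifies it as the limit of $e_n/b_n$. Given $G$, it is a nondegenerate stable vector, so it has a density. ∎

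PROOF OF (b). The strong law gives $\sum_{i<J}Y_i=J\lambda_L+o(J)$ a.s., while $\log b_{n_j}=-\kappa Lj+o(j)$. Insert these in (5.1) and (5.2), and let $L\to\infty$. For every $r\le2/\alpha$ this gives

$$\limsup\tau_n^{-1}\log|e_n|\le\max(\lambda,-\kappa)\quad\text{a.s.}\tag{5.3}$$

When $r=2/\alpha$ we have $\tau_n\sim a^s\log n$, and (b) follows. ∎

PROOF OF (c). Since $r<2/\alpha$, we can fix $J$ with $(2J+1)/\alpha>r(J+1)$. Hold every innovation except $U_n$ fixed. By induction, $e_{n+J}$ is a polynomial in $U_n$ of degree at most $2J+1$. The coefficient of $U_n^{2J+1}$ is

$$\pm X_{n-1}\prod_{j=-1}^{J-1}a_{n+j}\ \prod_{j=0}^{J-2}\langle v_j,v_{j+1}\rangle\ v_{J-1}.$$

Put $U_n=n^{1/\alpha}z$. By A5, the leading coefficient in $z$ tends to infinity in norm, uniformly on $\{|X_{n-1}|\ge1\}$.

A real polynomial of degree $d$ with leading coefficient $\ell$ is bounded by $K$ in absolute value on a set of measure at most $2d(K/|\ell|)^{1/d}$. Thus, for fixed $K$ and large $n$, we have $|e_{n+J}|>K$ on at least half of $1\le z\le2$, provided $|X_{n-1}|\ge1$. By symmetry, $P(|X_{n-1}|\ge1\mid\mathcal F_{n-2})\ge P(U_0\ge1)$. So A1 gives

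$$P(|e_{n+J}|>K\mid\mathcal F_{n-2})\ge c/n.$$

Apply Lévy's conditional Borel–Cantelli lemma along the multiples of $J+2$. ∎

PROOF OF (d). Put

$$g_L=\max\Big\{\inf_{|u|=1}E\log|G(L)u|,\ \ q^{-1}E\log|\det G(L)|\Big\}.$$

We first show, without A4, that

$$g_L>0\quad\text{implies}\quad\liminf\tau_n^{-1}\log|e_n|\ge g_L/L\quad\text{a.s.}\tag{5.4}$$

Let $k=n_{j_0}$, and let $u_j$ be the unit vector in the direction of $\Phi(n_j,k)v_0$. The variables $\zeta_j=\log|\Phi_ju_j|$ are bounded in $L^2$. So the martingale differences $\zeta_j-E(\zeta_j\mid\mathcal F_{n_j})$ obey the strong law. By the Markov property,

$$E(\zeta_j\mid\mathcal F_{n_j})\ge Z_j:=\min_{|u|=1}E(\log|\Phi_ju|\mid x_{n_j}).$$

Choose a measurable minimizer. By Lemma 4.2, in every subsequential joint limit it is independent of the limit $G(L)$ of $\Phi_j$. Uniform integrability gives $\liminf EZ_j\ge\inf_uE\log|G(L)u|$. Applying Proposition 3.2 to $Z_j$, and also to $\log|\det\Phi_j|$, we obtain

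$$\liminf j^{-1}\log\|\Phi(n_j,k)\|\ge g_L\quad\text{a.s.}$$

Condition on $(x_l:l\ge k)$. The set of $e$ for which

$$|\Phi(n_j,k)e+R(n_j,k)|\le j^{-2}\|\Phi(n_j,k)\|$$

lies in a slab of width $2j^{-2}$. By the Borel–Cantelli lemma, Lebesgue-almost every $e$ lies in only finitely many of these slabs. Lemma 4.3 therefore gives $\liminf j^{-1}\log|e_{n_j}|\ge g_L$ a.s. Now (5.2) proves (5.4).

We use the following form of a theorem of Furstenberg and Kifer (1983); see Benoist and Quint (2016, Theorem 4.28). Suppose that i.i.d. invertible matrices $g_i$ have integrable $\log\|g_i^{\pm1}\|$, and that no proper nonzero subspace is almost surely invariant. Then $L^{-1}E\log|g_L\cdots g_1u|$ converges to the top Lyapunov exponent, uniformly over unit vectors $u$.

Every $M(y)$ is in the support of $G(1)$. Indeed, with positive probability one mark is near $y$ and the others have a small sum. Under A4 it follows that $g_L/L\to\lambda$ along the integers. Combine (5.3) and (5.4). ∎

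PROOF OF (e). Here $r>2/\alpha$, and (3.1) gives $\sum E\min(1,\|B_k\|)\le C\sum a_k^s<\infty$. Each factor $I-B_k$ is a.s. invertible, so $\Phi(n,k)$ converges to an invertible matrix.

If $e_n\to0$ in probability, then $e_n\to0$ a.s. along a deterministic subsequence. Along it, $e_k=-\lim\Phi(n,k)^{-1}R(n,k)$. This makes $e_k$ a function of $(x_l:l\ge k)$, contrary to Lemma 4.3. ∎

## 6. The sign of the exponent

**PROPOSITION 6.1.** *A4 and A5 hold for almost every $\theta$ satisfying A2.*

PROOF. The stationarity region is open and connected, and $v_j$ and $M(y)$ are analytic on it. At $\theta=(\rho,0,\dots,0)$ with $0<\rho<1$, all the inner products in A5 are positive. Each therefore vanishes only on a null set.

Let $N$ be the matrix with ones just below the diagonal and zeros elsewhere. For the same $\theta$, as $\rho\to0$,

$$M(y)=(1-y)I-\rho y\{(1-y)N+N^\top\}+O(\rho^2).$$

Now $I$, $N$ and $N^\top$ generate the full matrix algebra. So for small $\rho$, some $q^2$ words in $I,M(1),M(2)$ are linearly independent. By analyticity they remain independent outside a null set, and there A4 holds. ∎

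PROOF OF THEOREM 2. Integration by parts gives the classical formula

$$\int\log|1-y|\,\nu(dy)=-\mathrm{p.v.}\!\int_0^\infty\frac{y^{-s}}{1-y}\,dy=\pi\cot\pi s.$$

(A similar cotangent decides recurrence for heavy-tailed oscillating random walks; see Menshikov, Petritis and Wade, 2018.) Hence

$$\lambda\ge q^{-1}E\log|\det G(1)|=\frac{\pi\cot\pi s}{q}\sum_j|v_j|^\alpha,\tag{6.1}$$

with equality if $q=1$. This proves (a) and the case $\alpha<1$ of (b). Divergence for $\alpha<1$ follows from (5.4).

Put $\Gamma=\sum v_jv_j^\top$, which is positive definite. Then $M(y)=I-y\Gamma+O(y^2)$. So $\log\|M(y)\|\le-cy$ on some interval $(0,\delta)$, while $\log\|M(y)\|\le Cy^{1/4}$ everywhere. For $s\ge\frac12$,

$$\lambda\le\int\log\|M(y)\|\,\nu(dy)\le C-\frac c{1-s},$$

with constants depending only on $\theta$. This proves (c).

Let $\alpha=1$ and $q\ge2$. For almost every $\theta$, A4 holds and $\Gamma_{12}\ne0$, the latter again by analyticity. Normalize matrices to have determinant $\pm1$. This does not change $\lambda$, since the right side of (6.1) vanishes.

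The closed group generated by the support of the normalized $G(1)$ contains the normalized $M(y)$ for small $y$. It therefore contains the normalized $e^{-y\Gamma}=\lim M(y/n)^n$, and is not compact. It preserves no finite union of proper nonzero subspaces. Otherwise the path $M(y)$, which starts at $I$, would preserve each maximal member for small $y$, and hence for all $y$ by analyticity. Furstenberg's (1963) theorem says that these two properties, together with a finite logarithmic moment, imply $\lambda>0$. This completes (b).

For (d), put

$$\lambda_*(\theta)=\inf_{|u|=1}\int\log|M(y)u|\,\nu(dy).$$

Apply the marks exceeding $\epsilon$ one at a time. Each is independent of the direction on which it acts. Letting $\epsilon\to0$ and using (2.1) gives $E\log|G(t)u|\ge t\lambda_*$.

The dominating function $\Lambda$ is continuous in $\theta$ for almost every $y$, and its integral is continuous in $\theta$. So $\lambda_*$ is continuous, by generalized dominated convergence. In view of (5.4), it suffices to prove that $\lambda_*(\rho,0,\dots,0)>0$ for $\rho$ near 1.

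For this parameter, $v_j=\rho^{j-q+1}v_{q-1}$ when $j\ge q-1$. Let $w=v_{q-1}/|v_{q-1}|$ and $d_j=|v_{q-1}|^2\rho^{2j}$, and define

$$z(y)=(I-yv_{q-2}v_{q-2}^\top)\cdots(I-yv_0v_0^\top)u,\qquad\mu(y)=\prod_{j\ge0}(1-yd_j).$$

With $P_1=\langle w,z\rangle$ and $P_2=z-P_1w$, we have the orthogonal decomposition $M(y)u=\mu P_1w+P_2$. Therefore

$$\log|M(y)u|\ge\log^+|\mu(y)|-\log^-|P_1(y)|-\log^-|P_2(y)|.\tag{6.2}$$

Neither polynomial vanishes identically, for any unit $u$ and any $\rho\in[\frac12,1]$. To see this for $P_1$, consider

$$(I-yv_0v_0^\top)\cdots(I-yv_{q-2}v_{q-2}^\top)v_{q-1}.$$

Its coefficient of $y^k$ lies in the span of $v_0,\dots,v_{q-1-k}$. The component on $v_{q-1-k}$ is nonzero, because all $\langle v_i,v_{i+1}\rangle$ are positive. These coefficients thus span $\mathbb R^q$, so $P_1\not\equiv0$.

If $P_2\equiv0$, then $u=\pm w$. But then $z'(0)=-\sum_{j\le q-2}\langle v_j,u\rangle v_j$ is nonzero and has last coordinate zero. It is not parallel to $w$, a contradiction.

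By compactness, the largest coefficients of $P_1$ and of some coordinate of $P_2$ are bounded below, uniformly in $u$ and $\rho$. For such a polynomial $P$, factoring over its roots $\zeta_i$ gives

$$|P(y)|\ge c(1+y)^{-q}\prod_i\min(1,|y-\zeta_i|).$$

So the last two terms of (6.2) have $\nu$-integrals over $(\delta,\infty)$ bounded by a constant $C_\delta$.

Let $g(t)=\int_t^\infty\log|1-y|\,\nu(dy)$, a bounded continuous function. As $\rho\to1$, a Riemann sum gives

$$(1-\rho^2)\int_K^\infty\log|\mu|\,d\nu=(1-\rho^2)\sum_jd_j^sg(Kd_j)\to K^{-s}\int_0^{Kq}t^{s-1}g(t)\,dt.$$

Since $g(t)\ge t^{-s}\log(t-1)$ for $t>2$, we can fix $K>1$ so that this limit is some $c_1>0$.

For $y\le\delta<1/(2q)$,

$$\log|M(y)u|\ge-2y\sum_j|v_j|^2=-\frac{2qy}{1-\rho^2}.$$

Combining these bounds gives

$$\liminf_{\rho\to1}(1-\rho^2)\lambda_*\ge c_1-C\delta^{1-s},$$

which is positive for small $\delta$. ∎

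## 7. Additional results: truncation

Truncation does not restore strong consistency. Assume A1–A3, A5 and $r<2/\alpha$, and project each iterate onto a closed convex set having $\theta$ in its interior. On $\{T_n\to\theta\}$ the projection is eventually inactive. But the proof of Theorem 1(c) applies to (1.2) started at any time $k$ from any $\mathcal F_k$-measurable value. Hence $P(T_n\to\theta)=0$.

The idea behind Theorem 3 is that $\log|e_n|$ behaves like a driftless random walk between two barriers. One barrier comes from truncation and the other from the additive noise. We read the walk backward, as in Siegmund's (1976) duality between reflection and absorption.

PROOF OF THEOREM 3. Rescale so that A1 holds. Put $h=\frac12\log(1/a_n)\sim\frac r2\log n$. It suffices to show that

$$P(|e_n|>e^{-uh})\to u,\qquad0<u<1.\tag{7.1}$$

Keep the notation $\Phi,R$ for the untruncated quantities. Fix $K$. For $0\le t\le K$, let $k(t)$ be the largest $k\le n$ with $\tau_n-\tau_k\ge th^2$, and put

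$$Z_n(t)=h^{-1}\log|\Phi(n,k(t))|.$$

The window $[k(K),n)$ has $O(h^2e^h)=o(n)$ indices, so $a_k\sim a_n$ throughout it.

*Step 1: $Z_n$ converges to a nondegenerate Brownian motion without drift.* The variable $X_k$ is Cauchy with some scale $\sigma$. The Poisson integral formula gives

$$E\log|1-a_kX_k^2|=2\log|1+i\sigma\sqrt{a_k}|=O(e^{-2h}).$$

The sum of these means over the window tends to zero.

Divide the window into $O(h^2)$ blocks whose lengths tend to 1, and delete the first $\ell=\lceil h^2\rceil$ terms of each. By (3.1) and (4.4), the deleted terms have total expected absolute value $O(h^4e^{-h})$. By Proposition 3.1, the shortened blocks can be replaced by independent ones, at total variation cost $O(h^2\beta(\ell))=o(1)$.

By Lemmas 4.1 and 4.2, the block sums have bounded fourth moments, and their variances tend uniformly to $\operatorname{Var}\log|G(1)|>0$. The largest oscillation within a block is $o_P(h)$. The invariance principle for triangular arrays proves the claim.

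For every $\epsilon>0$ we also have

$$P\Big(\sum_{k(K)\le k<n}|\eta_k|\le e^{-(1-\epsilon)h}\Big)\to1.\tag{7.2}$$

Indeed, for $p<1$ the $p$th moment of the sum is $O(h^2e^{h-2ph})$, and we may take $p(1+\epsilon)>1$.

*Step 2: cancellation is unlikely.* Fix $t$, let $k=k(t)$, and let $w$ be any function of $(X_i:i\ge k)$. We claim that

$$P\big(|e_k-w|\le e^{-h},\ |w|\le e^{-h/2}\big)\to0.\tag{7.3}$$

Put $k'=k-\ell$. Since $|e_i|\le2$, moments of order $\frac13$ give

$$|e_k-e_{k'}|\le\sum_{k'\le i<k}(2a_iX_i^2+|\eta_i|)=O_P(a_n\ell^3)=o_P(e^{-h}).$$

At cost $\beta(\ell)$ we may treat $w$ as independent of $e_{k'}$. So it suffices to prove that $P(|e_{k'}-w_n|\le2e^{-h})\to0$ for deterministic $w_n$ with $|w_n|\le e^{-h/2}$.

Take a block $[m,k')$ whose length tends to 1. If the projection acts in this block, then

$$|e_{k'}|\ge e^{-D}(1-|\theta|)-e^H\sum_{m\le i<k'}|\eta_i|.$$

The right side exceeds $3e^{-h/2}$ with probability tending to one.

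Otherwise, $(e_{k'}-w_n)/b_n$ is the inner product of

$$(e_m/b_n,\ 1,\ -w_n/b_n)\qquad\text{and}\qquad(\Phi(k',m),\ R(k',m)/b_n,\ 1).$$

The first vector is $\mathcal F_m$-measurable and has norm at least 1. Normalize it. By Lemma 4.2, the two vectors are independent in every subsequential limit.

The limiting pair in Lemma 4.2 gives no mass to any line. Its second coordinate has a density given the first. The logarithm of the absolute value of its first coordinate is infinitely divisible with infinite Lévy measure, and so has no atoms. The limiting inner product is therefore a.s. nonzero. Since $e^{-h}/b_n\to0$, (7.3) follows.

*Step 3: the two barriers.* Take $\epsilon$ small, and work on the event in (7.2). Suppose first that $Z_n$ falls below $-u-\epsilon$ before reaching $1-u-2\epsilon$. Iterating $|e_{k+1}|\le|1-a_kX_k^2||e_k|+|\eta_k|$ from the corresponding index gives

$$|e_n|\le3e^{-(u+\epsilon)h}<e^{-uh}.$$

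Suppose instead that, at some time $t$ in a fixed finite grid,

$$Z_n(t)>1-u+\epsilon,\qquad-u+4\epsilon<Z_n<1-u+2\epsilon\ \text{ on }[0,t].$$

Let $k=k(t)$. Then $|R(n,l)|\le e^{(-u+3\epsilon)h}$ for $k\le l\le n$. If the projection acts after time $k$, apply (4.1) from the last projected iterate. For large $n$ this gives

$$|e_n|\ge(1-|\theta|)e^{(-u+4\epsilon)h}-e^{(-u+3\epsilon)h}>e^{-uh}.$$

If it does not act, then $e_n=\Phi(n,k)(e_k-w)$, where $w=-R(n,k)/\Phi(n,k)$ satisfies $|w|\le e^{(-1+2\epsilon)h}$. By (7.3), applied at each grid point, $|e_n|>e^{-uh}$ outside an event of vanishing probability.

Brownian motion reaches $1-u$ before $-u$ with probability $u$. Apply Step 1 to the two events above, refine the grid, let $K\to\infty$, and then let $\epsilon\to0$. We obtain

$$\liminf P(|e_n|<e^{-uh})\ge1-u,\qquad\liminf P(|e_n|>e^{-uh})\ge u.$$

This proves (7.1). ∎

## REFERENCES

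BENOIST, Y. and QUINT, J.-F. (2016). *Random Walks on Reductive Groups.* Springer, Cham.

BLANCHET, J., MIJATOVIĆ, A. and YANG, W. (2024). Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340.

CAMPBELL, K. (1982). Recursive computation of $M$-estimates for the parameters of a finite autoregressive process. *Ann. Statist.* **10** 442–453.

DAMEK, E. and MENTEMEIER, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.

DAVIS, R. A., KNIGHT, K. and LIU, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* **40** 145–180.

DAVIS, R. A. and RESNICK, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14** 533–558.

DAVYDOV, YU. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

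FURSTENBERG, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.* **108** 377–428.

FURSTENBERG, H. and KIFER, Y. (1983). Random matrix products and measures on projective spaces. *Israel J. Math.* **46** 12–32.

GLOWACKI, B., KULIK, R. and SOULIER, P. (2026). Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184.

GÜRBÜZBALABAN, M., ŞİMŞEKLİ, U. and ZHU, L. (2021). The heavy-tail phenomenon in SGD. arXiv:2006.04740.

KOURITZIN, M. A. and SADEGHI, S. (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414.

LI, X. and WU, W. B. (2026). Gaussian limits for SGD without stationary moments. arXiv:2610.05599.

MENSHIKOV, M. V., PETRITIS, D. and WADE, A. R. (2018). Heavy-tailed random walks on complexes of half-lines. *J. Theoret. Probab.* **31** 1819–1859.

SIEGMUND, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4** 914–924.

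WANG, H., GÜRBÜZBALABAN, M., ZHU, L., ŞİMŞEKLİ, U. and ERDOGDU, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346.
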